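\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[top=3.2cm,bottom=3.3cm,left=2.8cm,right=2.8cm]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue]{hyperref}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mQ}{\mathbb{Q}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\hb}{\hat b}
\newcommand{\ip}[2]{\langle #1,#2\rangle_\Sigma}
\newcommand{\sn}[1]{|#1|_\Sigma}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
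\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Robust Bayesian Portfolio Optimization with Feedback-type Ambiguity: a Short Verification Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the verification theorem of Liang, Liu and Ma for an investor with exponential utility who learns an unknown drift and guards against all drifts in a closed convex set depending on time and current prices. Whenever the feedback pair of the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation is admissible, the utility of its terminal wealth, multiplied by its risk-neutral likelihood, is a constant. One saddle inequality is then Jensen's inequality, and the other says that a stochastic exponential has mean at most one. The classical solution is a Gaussian integral, so no Schauder theory is needed. For a sub-Gaussian prior and finitely many pointwise norm constraints with continuous tolerance levels, we prove admissibility as well. Examples show that admissibility is not automatic for arbitrary classical solutions, and that the pointwise constraints cannot be replaced by unconditional $L^p$ or Wasserstein constraints.

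\medskip
\noindent\textbf{Keywords}: Robust control, Bayesian learning, Exponential utility, Verification theorem, Saddle point, Risk-neutral measure.

\noindent\textbf{MSC codes}: 91G10, 93E20, 60G44.
\end{abstract}

\section{Introduction}\label{sec:intro}

The portfolio rule of \citet{Merton} requires the drift of the risky assets as an input. An investor who does not know the drift can place a prior on it and trade on its posterior mean; see \citet{KZ} and \citet{BGP}. If she also doubts this estimator, she can evaluate each strategy under the worst drift in a neighborhood of it. \citet{LLM} study the resulting game for exponential (CARA) utility. Their main result, Theorem~4.1, is a verification theorem: for closed convex feedback-type ambiguity sets, the feedback controls of a modified Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation form an optimal pair. Their Theorem~3.2 provides a classical solution of the equation, and their Section~5 checks its hypotheses for norm constraints.

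Their proof, the only one we know of, follows the value process under each of the competing measures. It combines a martingale optimality principle, an explicit maximization of the Hamiltonian and a decomposition of the Hamiltonian around the candidate. Existence rests on Schauder theory and five perturbation and regularity propositions. This route also requires a passage from local to true super- and submartingales, which is not carried out there and is not immediate, since square-integrable strategies need not give wealth any exponential moment.

In this paper, we work at the terminal time only, and under the single risk-neutral measure $\mQ$. Let $X^*$ be the candidate wealth, $Z^*$ the $\mQ$-density of the candidate worst-case model, $U$ the utility and $v_0$ the candidate value. One application of It\^o's formula gives
\begin{equation}\label{eq:intro}
Z_T^*\,U(X_T^*)=v_0\qquad\text{almost surely.}
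\end{equation}
A deviation of the investor multiplies the left side by the exponential of a centered random variable. A deviation of the market multiplies it by a positive factor that is at most a stochastic exponential. The first factor has mean at least one and the second has mean at most one, and these are the two saddle inequalities.

The paper makes three contributions. First, it proves the verification theorem in this way for arbitrary nonempty closed convex feedback sets and the full class of square-integrable strategies, with no growth condition on the classical solution (Theorem~\ref{thm:ver}). The feedback pair must be admissible, as any optimal pair is by definition. Second, it obtains the classical solution as a Gaussian integral when the source term is continuous, locally H\"older in space and of polynomial growth, and shows that the resulting portfolio is admissible (Theorem~\ref{thm:exist} and Corollary~\ref{cor:value}). Third, it checks all hypotheses for finitely many norm constraints with continuous tolerance levels by one estimate on a distance function (Proposition~\ref{prop:norm}).

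Three points about the statement in \citet{LLM} should be made explicit.
\begin{enumerate}
\item[(a)] The ambiguity class is the pointwise one introduced after their (3.4), which is the class their proof uses. They identify it with the class defined by unconditional $L^p$ or Wasserstein constraints. The latter is larger in general, and for it the conclusion can fail (Example~\ref{ex:Lp}).
\item[(b)] Their feedback controls (3.8)--(3.9) are defined for solutions of the form $v=\Phi(t,y)U(x)$, so the theorem concerns such solutions. The last expression in their (3.8) moves the factor $\Phi$ outside an $\argmin$. A positive factor does not change a minimizer, and we use their defining expression.
\item[(c)] They leave admissibility of the pair implicit. It does not hold for every classical solution (Remark~\ref{rem:adm}).
\end{enumerate}

The ingredients of our argument have a long history. Choosing terminal wealth under a pricing measure goes back to \citet{KLS} and \citet{CH}, and the duality between exponential utility and entropy is developed in \citet{six}. The closest earlier ideas are those of \citet{Schied}, who reduces robust investment in a complete market to a least favorable measure and finds the drift of minimal norm when the drift sets are deterministic, and of \citet{Gundel}, who replaces that measure by a utility-dependent reverse projection. The inequality $\E^\mQ[\dd\mP'/\dd\mP^*]\le1$, which we use for the market's side, is the known characterization of a reverse information projection $\mP^*$; see \citet{Li} and \citet[Theorem~3.6]{LRR}. Under partial information, \citet{JS} apply duality to $K$-ignorance, and \citet{Au} treats a quadratic loss with an entropy penalty through terminal wealth and moments of the pricing density. We use none of these results. Our contribution is to observe that, for the present random ambiguity sets, \eqref{eq:intro} and the projection inequality can be checked directly and already prove the theorem.

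Section~\ref{sec:problem} states the problem. Section~\ref{sec:hjbi} reduces the HJBI equation to a linear equation and solves it. Section~\ref{sec:ver} proves the verification theorem, and uses from Section~\ref{sec:hjbi} only Lemma~\ref{lem:reduce} to do so. Section~\ref{sec:examples} treats concrete ambiguity sets, and Section~\ref{sec:conclusion} concludes.

\section{Robust Bayesian Optimization Problem}\label{sec:problem}

In this section, we recall the model of \citet{LLM} and express all of its probability measures through densities with respect to one of them. As in their Remark~2.5, the interest rate is zero and all initial prices equal one.

\subsection{Market and Bayesian Estimator}

Fix $T>0$. Under $\mP$, the prices of $d$ stocks satisfy $\dd S^i_t=S^i_t\,\dd R^i_t$, where
\[
R_t=bt+\sigma\odot W_t .
\]
Here $\odot$ is the componentwise product, and $\sigma\odot W$ is a Brownian motion with positive definite covariance matrix $\Sigma$. The unknown drift $b$ is independent of $W$, and its law $\mu_0$ satisfies
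\begin{equation}\label{eq:subg}
\int_{\mR^d}e^{\eta\|z\|^2}\mu_0(\dd z)<\infty\qquad\text{for some }\eta>0 .
\end{equation}
The log-price is $Y_t=R_t-ct$, with $c=\frac12\sigma\odot\sigma$. Strategies and estimators are progressively measurable for the augmented filtration $\{\mathcal F^S_t\}$ of $S$. We write $\|\cdot\|$ for the Euclidean norm, and
\[
\ip zw=z^\top\Sigma^{-1}w,\qquad \sn z^2=\ip zz,\qquad \cL=\tfrac12\tr(\Sigma\nabla^2)-c^\top\nabla ,
\]
where $\nabla$ acts on $y$. Constants $C$ may change from line to line. Set
\begin{equation}\label{eq:ell}
\ell(t,y)=\int_{\mR^d}\exp\Big(\ip z{y+ct}-\frac t2\sn z^2\Big)\mu_0(\dd z),\qquad
\varphi=\Sigma\nabla\log\ell,\qquad L_t=\ell(t,Y_t).
\end{equation}
By \eqref{eq:subg} and dominated convergence, $\ell$ and $\varphi$ are smooth on $[0,T]\times\mR^d$. Conditioning on $b$ in the Cameron--Martin formula shows that $\dd\mQ=L_T^{-1}\dd\mP$ defines a probability measure on $\mathcal F^S_T$ under which $R$ is a Brownian motion with covariance $\Sigma$. Bayes' formula gives the estimator $\beta_t=\E^\mP[b\mid\mathcal F_t^S]=\varphi(t,Y_t)$.

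For a process $h$ with $\int_0^T\|h_t\|^2\dd t<\infty$ almost surely, put
\[
Z^h_t=\exp\Big(\int_0^t\ip{h_s}{\dd R_s}-\frac12\int_0^t\sn{h_s}^2\,\dd s\Big).
\]
This is a positive $\mQ$-local martingale, so $\E^\mQ[Z_T^h]\le1$. It\^o's formula gives $L=Z^\beta$.

\subsection{Ambiguity Sets and Objective}

For each $(t,y)$, let $\cB(t,y)\subset\mR^d$ be a nonempty closed convex set. In \citet{LLM} it is a discrepancy ball around $\varphi(t,y)$. Let $\cB$ be the class of processes $\hb$ such that
\[
\hb_t\in\cB(t,Y_t)\ \text{ for all }t,\qquad \int_0^T\|\hb_t\|^2\dd t<\infty\ \text{ a.s.},\qquad \E^\mQ[Z^{\hb}_T]=1 .
\]
The last two conditions say that the Girsanov measure $\dd\mP^{\hb}=Z_T^{\hb}\dd\mQ$, under which $R$ has drift $\hb$, exists. They hold whenever $\hb-\beta$ is bounded. Indeed, $Z^{\hb}/L$ is the stochastic exponential of $\int\ip{\hb_t-\beta_t}{\dd R_t-\beta_t\dd t}$, and Novikov's criterion applies under $\mP$.

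The admissible strategies and their wealth processes are
\[
\cA=\Big\{\alpha:\ \E^\mP\!\int_0^T\|\alpha_t\|^2\dd t<\infty\Big\},\qquad X^\alpha_t=x_0+\int_0^t\alpha_s^\top\dd R_s .
\]
With $U(x)=-e^{-\gamma x}$ and $\gamma>0$, the problem is
\begin{equation}\label{eq:problem}
V_0=\sup_{\alpha\in\cA}\inf_{\hb\in\cB}J(\alpha,\hb),\qquad
J(\alpha,\hb)=\E^{\mP^{\hb}}[U(X_T^\alpha)]=\E^\mQ\big[Z_T^{\hb}\,U(X^\alpha_T)\big]\in[-\infty,0).
\end{equation}

\begin{remark}
Except in their sample-path example, \citet{LLM} allow only estimators of the form $\hb(t,Y_t)$. The worst-case estimator below has this form, so a saddle point for $\cB$ is also one for their smaller class.
\end{remark}

\section{HJBI Equation and Its Semi-explicit Solution}\label{sec:hjbi}

In this section, we turn the modified HJBI equation into a heat equation with a source, and then solve it by integration.

\subsection{Reduction to a Linear Equation}

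The modified HJBI equation of \citet{LLM} is
\begin{equation}\label{eq:hjbi}
\partial_tv+\inf_{z\in\cB(t,y)}\sup_{a\in\mR^d}H^v(a,z)=0\quad(t<T),\qquad v(T,x,y)=U(x),
\end{equation}
where
\[
H^v(a,z)=\cL v+(a\,\partial_xv+\nabla v)^\top z+\tfrac12\,a^\top\Sigma a\,\partial^2_{xx}v+a^\top\Sigma\nabla\partial_xv .
\]
For $v=\Phi(t,y)U(x)$, their assumption $\partial_{xx}^2v<0$ means $\Phi>0$, so we write $\Phi=e^F$. Define
\[
b^*(t,y)=\argmin_{z\in\cB(t,y)}\sn z,\qquad g(t,y)=\tfrac12\sn{b^*(t,y)}^2 .
\]
Thus $b^*(t,y)$ is the projection of the origin onto a closed convex set. It exists, is unique, and satisfies
\begin{equation}\label{eq:proj}
\ip{z-b^*(t,y)}{b^*(t,y)}\ge0\qquad\text{for all }z\in\cB(t,y),
\end{equation}
as one sees by differentiating $\sn{b^*+\lambda(z-b^*)}^2$ at $\lambda=0$.

\begin{lemma}\label{lem:reduce}
Let $F\in C^{1,2}([0,T]\times\mR^d)$. Then $v=e^FU$ solves \eqref{eq:hjbi} if and only if
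\begin{equation}\label{eq:linear}
\partial_tF+\cL F=g\quad(t<T),\qquad F(T,\cdot)=0 .
\end{equation}
The optimizers in \eqref{eq:hjbi} are $b^*(t,y)$ and
\begin{equation}\label{eq:alpha}
\alpha^*(t,y)=\frac1\gamma\big(\Sigma^{-1}b^*(t,y)+\nabla F(t,y)\big).
\end{equation}
\end{lemma}

\begin{proof}
Differentiating $v=-e^{F-\gamma x}$ gives
\[
\frac{\partial_tv+H^v(a,z)}{v}=\partial_tF+\cL F-\tfrac12\sn z^2+\tfrac12\sn{\Sigma(\gamma a-\nabla F)-z}^2 .
\]
Since $v<0$, the optimal $a$ makes the last square vanish, and the optimal $z$ then minimizes $\sn z$.
\end{proof}

\subsection{Existence of a Classical Solution}

The next theorem contains Theorem~3.2 of \citet{LLM}. Its proof is the classical one for heat potentials (cf.\ \citealp[Chapter~1]{Friedman}), given in full. Let $\xi$ be a centered Gaussian vector with covariance $\Sigma$, and put
\[
u(\tau,s,y)=\E\big[g(s,y-c\tau+\sqrt\tau\,\xi)\big].
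\]

\begin{theorem}\label{thm:exist}
Suppose that $g$ is continuous, that $g(t,y)\le C(1+\|y\|^m)$ for some $m\ge1$, and that $g(t,\cdot)$ is H\"older continuous of some order $\theta\in(0,1]$ on each compact set, uniformly in $t$. Then
\begin{equation}\label{eq:F}
F(t,y)=-\int_t^Tu(s-t,s,y)\,\dd s
\end{equation}
belongs to $C^{1,2}([0,T]\times\mR^d)$, solves \eqref{eq:linear}, and satisfies $\|\nabla F(t,y)\|\le C(1+\|y\|^m)$.
\end{theorem}

\begin{proof}
The function $u$ is continuous, with $u(0,s,y)=g(s,y)$. For $\tau>0$, differentiation of the Gaussian density gives $\partial_\tau u=\cL u$ and the jointly continuous derivatives
\begin{equation}\label{eq:hermite}
\nabla^ku=\tau^{-k/2}\,\E\big[g(s,y-c\tau+\sqrt\tau\,\xi)\,h_k\big],\qquad
h_1=\Sigma^{-1}\xi,\quad h_2=h_1h_1^\top-\Sigma^{-1}.
\end{equation}
Both $h_k$ have mean zero, so we may subtract $g(s,y)$ from $g$ inside the expectation. For $y$ in a compact set, the hypotheses give $|g(s,y+w)-g(s,y)|\le C(\|w\|^\theta+\|w\|^m)$ for all $s$ and $w$. Hence, for such $y$,
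\begin{equation}\label{eq:bound}
|u|+\|\nabla u\|+\|\nabla^2u\|\le C\tau^{\theta/2-1},\qquad 0<\tau\le T+1 .
\end{equation}

For $0<\delta\le1$, let $F_\delta(t,y)=-\int_t^Tu(s-t+\delta,s,y)\,\dd s$. Differentiating under the integral, we obtain
\[
\partial_tF_\delta+\cL F_\delta=u(\delta,t,y).
\]
As $\delta\downarrow0$, the functions $F_\delta$, $\nabla F_\delta$ and $\nabla^2F_\delta$ converge locally uniformly on $[0,T]\times\mR^d$. Indeed, by \eqref{eq:bound} the range $s-t\le\kappa$ contributes at most $C\kappa^{\theta/2}$, and on the remaining range the integrands are uniformly continuous. By the last equation, $\partial_tF_\delta$ also converges locally uniformly. So the limit $F$ is of class $C^{1,2}$ and solves \eqref{eq:linear}. Finally, \eqref{eq:hermite} gives $\|\nabla u\|\le C\tau^{-1/2}(1+\|y\|^m)$ for all $y$, and integration gives the bound on $\nabla F$.
\end{proof}

\section{Verification Theorem and Optimal Strategy}\label{sec:ver}

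In this section, we prove the main result. We first record that an admissible strategy has zero expected gain under $\mQ$, although admissibility is defined under $\mP$.

\begin{lemma}\label{lem:mean}
For every $\alpha\in\cA$, the gain $\int_0^T\alpha_t^\top\dd R_t$ is $\mQ$-integrable and has $\mQ$-mean zero.
\end{lemma}

\begin{proof}
Jensen's inequality in \eqref{eq:ell} gives $\log L_T\ge\ip{\E^\mP[b]}{R_T}-C$. As $R_T$ is Gaussian under $\mQ$, it follows that $\E^\mQ[L_T^{-1}]<\infty$. By the Cauchy--Schwarz inequality,
\[
\E^\mQ\Big[\Big(\int_0^T\|\alpha_t\|^2\dd t\Big)^{1/2}\Big]\le\Big(\E^\mP\!\int_0^T\|\alpha_t\|^2\dd t\Big)^{1/2}\big(\E^\mQ[L_T^{-1}]\big)^{1/2}<\infty .
\]
By the Burkholder--Davis--Gundy inequality, the stochastic integral is a $\mQ$-martingale.
\end{proof}

From now on, $\alpha^*$ and $b^*$ also denote the processes $\alpha^*(t,Y_t)$ and $b^*(t,Y_t)$.

\begin{theorem}[Verification theorem]\label{thm:ver}
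Let the sets $\cB(t,y)$ be nonempty, closed and convex. Let $v=e^FU$, with $F\in C^{1,2}([0,T]\times\mR^d)$, be any solution of \eqref{eq:hjbi} whose feedback pair $(\alpha^*,b^*)$ belongs to $\cA\times\cB$. Then
\begin{equation}\label{eq:saddle}
J(\alpha,b^*)\le v(0,x_0,0)\le J(\alpha^*,\hb)\qquad\text{for all }\alpha\in\cA,\ \hb\in\cB .
\end{equation}
Consequently, $(\alpha^*,b^*)$ is an optimal pair for \eqref{eq:problem}, and
\[
V_0=\inf_{\hb\in\cB}\sup_{\alpha\in\cA}J(\alpha,\hb)=J(\alpha^*,b^*)=v(0,x_0,0).
\]
\end{theorem}

\begin{proof}
Write $v_0=v(0,x_0,0)=-e^{F(0,0)-\gamma x_0}<0$. It\^o's formula and \eqref{eq:linear} give
\[
0=F(T,Y_T)=F(0,0)+\int_0^T\nabla F(t,Y_t)^\top\dd R_t+\frac12\int_0^T\sn{b_t^*}^2\,\dd t .
\]
Adding this to the definition of $\log Z_T^{b^*}$ and using \eqref{eq:alpha}, we get $\log Z_T^{b^*}=F(0,0)+\gamma(X_T^{\alpha^*}-x_0)$, that is,
\begin{equation}\label{eq:key}
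Z_T^{b^*}\,U(X_T^{\alpha^*})=v_0 .
\end{equation}

\noindent\textbf{Step 1: Deviation of the investor.} For $\alpha\in\cA$, \eqref{eq:key}, Jensen's inequality and Lemma~\ref{lem:mean} give
\[
J(\alpha,b^*)=v_0\,\E^\mQ\Big[\exp\Big(-\gamma\int_0^T(\alpha_t-\alpha^*_t)^\top\dd R_t\Big)\Big]\le v_0 .
\]

\noindent\textbf{Step 2: Deviation of the market.} For $\hb\in\cB$, expanding the squares and using \eqref{eq:proj} gives
\[
\frac{Z_T^{\hb}}{Z_T^{b^*}}=Z_T^{\hb-b^*}\exp\Big(-\int_0^T\ip{\hb_t-b_t^*}{b_t^*}\,\dd t\Big)\le Z_T^{\hb-b^*}.
\]
The right side has $\mQ$-mean at most one. So, by \eqref{eq:key},
\[
J(\alpha^*,\hb)=v_0\,\E^\mQ\big[Z_T^{\hb}/Z_T^{b^*}\big]\ge v_0 .
\]

This proves \eqref{eq:saddle}. Taking $(\alpha,\hb)=(\alpha^*,b^*)$ shows $J(\alpha^*,b^*)=v_0$, and the remaining equalities follow from $v_0\le\sup\inf J\le\inf\sup J\le v_0$.
\end{proof}

For the solution constructed in Section~\ref{sec:hjbi}, the portfolio is always admissible.

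\begin{corollary}\label{cor:value}
Suppose that $g$ satisfies the hypotheses of Theorem~\ref{thm:exist} and that $b^*\in\cB$. Let $F$ be given by \eqref{eq:F}. Then $\alpha^*\in\cA$, the pair $(\alpha^*,b^*)$ is optimal, and
\begin{equation}\label{eq:value}
V_0=-\exp\Big(-\gamma x_0-\E^\mQ\!\int_0^Tg(t,Y_t)\,\dd t\Big).
\end{equation}
\end{corollary}

\begin{proof}
Both $\sn{b^*}=\sqrt{2g}$ and $\nabla F$ grow at most polynomially in $y$, uniformly in $t$. By \eqref{eq:subg}, every $\mP$-moment of $Y_t=(b-c)t+\sigma\odot W_t$ is bounded on $[0,T]$. Hence $\alpha^*\in\cA$, and Theorem~\ref{thm:ver} applies. Under $\mQ$, $Y_t$ has the law of $\sqrt t\,\xi-ct$, so \eqref{eq:F} gives \eqref{eq:value}.
\end{proof}

\begin{remark}\label{rem:adm}
Admissibility cannot be removed from Theorem~\ref{thm:ver}. Tychonoff's example \citep[Section~7.1]{John} is a smooth function $\vartheta$ on $[0,\infty)\times\mR$ with $\partial_\tau\vartheta=\partial_{xx}^2\vartheta$, $\vartheta(0,\cdot)=0$ and $\vartheta(\tau,0)>0$ for $\tau>0$. In the setting of Corollary~\ref{cor:value}, adding $\vartheta\big(\Sigma_{11}(T-t)/2,\ y_1+c_1t\big)$ to $F$ gives a second solution of \eqref{eq:linear}, with a different value at $(0,0)$. Its portfolio is not in $\cA$, because otherwise Theorem~\ref{thm:ver} would assign two values to $V_0$.
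\end{remark}

\section{Examples of Ambiguity Sets}\label{sec:examples}

In this section, we check the hypotheses of Corollary~\ref{cor:value} for norm constraints, and then explain why the constraints must be imposed pointwise.

\subsection{Single and Multiple Norm Constraints}

Between two constants, the $L^p$, Wasserstein and sample-path discrepancies all reduce to a norm of the difference. Thus every feedback set in Section~5 of \citet{LLM} has the form
\begin{equation}\label{eq:balls}
\cB(t,y)=\varphi(t,y)+K(t),\qquad K(t)=\{w\in\mR^d:\ \|w\|_i\le\varepsilon_i(t),\ i=1,\dots,n\},
\end{equation}
for some norms $\|\cdot\|_1,\dots,\|\cdot\|_n$. The set $K(t)$ is compact and convex, and contains the origin.

\begin{proposition}\label{prop:norm}
Let $\cB(t,y)$ be given by \eqref{eq:balls}, with continuous $\varepsilon_i:[0,T]\to[0,\infty)$. Then $g$ satisfies the hypotheses of Theorem~\ref{thm:exist}, and $b^*\in\cB$. Hence the pair $(\alpha^*,b^*)$ defined by \eqref{eq:alpha} and \eqref{eq:F} is admissible and optimal, with value \eqref{eq:value}.
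\end{proposition}

\begin{proof}
\textbf{Step 1: Growth.} The function $\Lambda=\log\ell(t,\cdot)$ is convex, and $|\Lambda(y)|\le C(1+\|y\|^2)$ uniformly in $t$. Here the lower bound on $\Lambda$ is Jensen's inequality, and the upper bound follows from \eqref{eq:subg} and $\ip z{y+ct}\le\eta\|z\|^2+C(1+\|y\|^2)$. For a unit vector $e$ and $\varrho=1+\|y\|$, convexity gives
\[
\varrho\,e^\top\nabla\Lambda(y)\le\Lambda(y+\varrho e)-\Lambda(y)\le C\varrho^2 .
\]
So $\varphi$ has linear growth, and $2g\le\sn\varphi^2\le C(1+\|y\|^2)$.

\smallskip
\noindent\textbf{Step 2: Regularity.} Let $w\in K(s)\setminus K(t)$, and let $\lambda\in[0,1)$ be maximal with $\lambda w\in K(t)$. Then $\lambda\|w\|_i=\varepsilon_i(t)$ for some $i$, so $\|w-\lambda w\|_i\le\varepsilon_i(s)-\varepsilon_i(t)$. Since $\sqrt{2g(t,y)}$ is the $\sn\cdot$-distance from $-\varphi(t,y)$ to $K(t)$, the triangle inequality and the equivalence of norms give
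\[
\big|\sqrt{2g(t,y)}-\sqrt{2g(s,y')}\big|\le\sn{\varphi(t,y)-\varphi(s,y')}+C\max_i|\varepsilon_i(t)-\varepsilon_i(s)| .
\]
As $\varphi$ is smooth, $g$ is continuous, and locally Lipschitz in $y$ uniformly in $t$.

\smallskip
\noindent\textbf{Step 3: Admissibility of $b^*$.} If $(t_k,y_k)\to(t,y)$, the points $b^*(t_k,y_k)$ are bounded. Each of their limit points lies in $\cB(t,y)$ and has norm $\sqrt{2g(t,y)}$, so it equals $b^*(t,y)$. Thus $b^*$ is continuous. Since $b^*-\varphi$ is bounded, $b^*\in\cB$. The last assertion is Corollary~\ref{cor:value}.
\end{proof}

In particular, the tolerance levels need be neither monotone nor H\"older continuous.

\subsection{Unconditional Constraints}

Definition (2.3) of \citet{LLM}, read with their Examples~2.1 and~2.2, asks only that $W_p(\Law(\hb_t),\Law(\beta_t))$ or $\|\hb_t-\beta_t\|_{L^p}$, computed under $\mP$, be at most $\varepsilon(t)$. The market may then make large changes on events that are rare under $\mP$ but typical under $\mQ$.

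\begin{example}\label{ex:Lp}
Let $d=1$, $\sigma=1$, $\mu_0=\delta_1$, $1\le p<\infty$, and let $\varepsilon$ be continuous with values in $[\frac14,\frac12]$. Then $\beta=1$, $b^*=1-\varepsilon$ and $g\ge\frac18$, so \eqref{eq:value} gives
\[
J(\alpha^*,b^*)\ge-\exp(-\gamma x_0-T/8).
\]
Put $t_0=8p\log4$ and $\hb_t=1-\mathbf 1_{\{t\ge t_0,\ Y_t<0\}}$. The Gaussian tail bound gives $\mP(Y_t<0)=\mQ(Y_t\ge0)\le e^{-t/8}$ for $t>0$. Therefore
\[
W_p(\Law(\hb_t),\Law(\beta_t))\le\|\hb_t-\beta_t\|_{L^p}\le\tfrac14,\qquad \E^\mQ\!\int_0^T\hb_t^2\,\dd t\le t_0+8 .
\]
So $\hb$ satisfies both unconditional constraints. For every $\alpha\in\cA$, Jensen's inequality and Lemma~\ref{lem:mean} give
\[
J(\alpha,\hb)=-\E^\mQ\big[e^{\log Z_T^{\hb}-\gamma X_T^\alpha}\big]\le-\exp\big(-\gamma x_0-(t_0+8)/2\big).
\]
If $T>4(t_0+8)$, the value under either unconditional constraint is thus strictly smaller than $J(\alpha^*,b^*)$, and $(\alpha^*,b^*)$ is not an optimal pair for that problem.
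\end{example}

\section{Conclusion}\label{sec:conclusion}

For exponential utility and closed convex feedback-type ambiguity sets, the optimality of an admissible HJBI feedback pair follows from the pathwise identity \eqref{eq:key} and two elementary inequalities. For pointwise norm constraints with continuous tolerance levels, the pair exists and is admissible, and the value is the explicit Gaussian integral \eqref{eq:value}. The problem with unconditional $L^p$ or Wasserstein constraints is a different one, and is not solved here.

\end{document}
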